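# LIKELIHOOD MODELING WITHOUT CONCAVITY: UNIQUE BEST APPROXIMATION IMPLIES THE PARAMETRIC RATE

Claude

*Autonomous unpublished manuscript*

*Abstract:* In concave extended linear modeling, concavity of the log-likelihood makes the best approximation in the estimation space unique, and it leads to an estimation error of order $N/n$ for $N$ parameters and $n$ observations. We show that uniqueness by itself implies the rate. If the estimation space has topological dimension $N$ and every weighted sample has a unique best approximation in it, then some estimate satisfies an oracle inequality in squared Hellinger distance with remainder of order $N/n$. The constant is absolute, there is no logarithmic factor, and no linear structure, smoothness, boundedness or entropy condition is used. If up to $m$ best approximations are allowed, the remainder is of order $mN/n$, and this order is sharp under our conditions. We also characterize the models with unique best approximations and show that they need not have any concave parametrization. Maximum likelihood itself does not attain the bound.

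*Key words and phrases:* Best approximation, Chebyshev set, conditional density estimation, covering dimension, geodesic concavity, Hellinger distance, misspecified model, rates of convergence, sample compression.

## 1. Introduction

Huang (2001) unified the theory of extended linear modeling (Stone, Hansen, Kooperberg and Truong (1997)) by isolating one property that its many contexts share, the concavity of the log-likelihood. Together with regularity conditions, concavity yields two conclusions there. The best approximation $\bar\eta$ to the unknown function in an $N$-dimensional estimation space is unique, and the squared estimation error is of order $N/n$. The first conclusion looks like a preliminary to the second. The purpose of this paper is to show that it is sufficient for a rate of that order.

Let $\mathbf W_1,\dots,\mathbf W_n$ be independent copies of a random variable $\mathbf W$ with values in $\mathcal W$. Each member $g$ of an estimation space $\mathbb G$ has a log-likelihood $l(g,\mathbf w)$, which may be a conditional or partial log-likelihood. A *best approximation* to a distribution on $\mathcal W$ is a maximizer over $\mathbb G$ of the corresponding expected log-likelihood. We do not assume that $\mathbb G$ is a linear space. Uniqueness of the best approximation has several different sources.

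**Concave extended linear models.** Here $\mathbb G$ is a linear space of functions and $l(\cdot,\mathbf w)$ is concave. Generalized regression, hazard regression and conditional density estimation are of this type.

**Location and scatter.** The Cauchy likelihood with unknown location and scale is unimodal (Copas (1975)). The reason is concavity along the geodesics of a curved space, which also underlies many models for scatter matrices (Wiesel (2012)).

**Contingency tables.** In some nonlinear models for cell probabilities, the maximum likelihood estimate is unique because it is a rational function of the counts (Duarte, Marigliano and Sturmfels (2021)).

These examples raise several questions. Concavity depends on the parametrization, whereas uniqueness and the number of parameters do not. Do the latter two already determine how well the model can be estimated? What happens if a few ties are allowed? Is every model with unique best approximations a concave model in disguise? The number of parameters alone says nothing, since a curve can be drawn through any finite set of distributions. Uniqueness is a qualitative property, and it is not evident that it can give any numerical bound.

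We prove that the two together give the rate $N/n$ in squared Hellinger distance, with an absolute constant. With at most $m$ best approximations the rate is $mN/n$. The answer to the third question is negative, although uniqueness is equivalent to a weaker form of concavity that does not refer to a parametrization.

General risk bounds in Hellinger distance have been based on a metric dimension (Le Cam (1973), Birgé (1983)) or on a Vapnik–Chervonenkis dimension (Baraud, Birgé and Sart (2017), Baraud and Birgé (2018), Compton and Li (2026)). For regression in exponential families, Baraud and Chen (2020) obtain the remainder $(N/n)\log(en/N)$ with no condition on the design. For mixtures of known densities, Compton, Lugosi, Mourtada, Qian and Zhivotovskiy (2026) remove the logarithm by bounding the local entropy. Neither kind of dimension is bounded by a function of $N$ under our conditions (Remark 4.1). Uniqueness has a separate literature, including Mäkeläinen, Schmidt and Styan (1981) and Alexandr and Heaton (2021). We know of no earlier work that derives a risk bound from it.

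The main step is Theorem A.1, which says that a constrained likelihood problem is determined by few of its constraints. For convex programs this follows from Helly's theorem and is the basis of the scenario method of Calafiore and Campi (2005). We obtain it from the bound on the number of maximizers, by duality and a fixed point argument. That argument descends from Knaster, Kuratowski and Mazurkiewicz (1929) and from topological Helly theorems (Helly (1930), Ivanov (2014)). The statistical part combines three known devices: the compression argument of Littlestone and Warmuth (1986), comparison on blocks of observations (Le Cam (1973), Lugosi and Mendelson (2020)), and selection by robust tests (Baraud (2011), Baraud and Birgé (2018)).

Section 2 states the general results. Section 3 applies them to geodesically concave models and shows that these go beyond the concave ones. Section 4 shows, in conditional density estimation, that maximum likelihood cannot replace our estimate. The longer proofs are in the Appendices.

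**Notation.** The cardinality of a set $B$ is $\#(B)$. We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$. For $x\in[-\infty,\infty]$, set $[x]=\max\{-1,\min(x,1)\}$. The dimension of a metric space is its covering dimension. It has the usual value for manifolds and polyhedra and is at most $N$ for every subset of $\mathbb R^N$.

## 2. Description of Main Results

### 2.1. Rates of convergence

The first two conditions concern the model alone.

**Condition 2.1.** The estimation space $\mathbb G$ is a nonempty metric space of dimension at most $N$. The log-likelihood $l(g,\mathbf w)$ is finite, continuous in $g$ and measurable in $\mathbf w$.

**Condition 2.2.** There is a continuous function $\Lambda_0:\mathbb G\to\mathbb R$ with the following property. For all $k\ge0$, all $\mathbf w_1,\dots,\mathbf w_k\in\mathcal W$ and all real $\omega_1,\dots,\omega_k\ge0$, the function

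$$F(g)=\Lambda_0(g)+\sum_{i=1}^k\omega_i\,l(g,\mathbf w_i)\tag{2.1}$$

(i) has compact upper level sets $\{F\ge c\}$, $c\in\mathbb R$, and (ii) has at most $m$ global maximizers.

If $\Lambda_0$ is the expected log-likelihood under a reference distribution, then $F$ is proportional to the expected log-likelihood after that distribution has been contaminated by finitely many point masses. Part (i) then ensures that a best approximation exists, and part (ii) with $m=1$ says that it is unique. The term $\Lambda_0$ is needed because very small samples cannot determine $g$. Any penalty may be used for it. In a concave model with $\mathbb G=\mathbb R^N$, the choice $\Lambda_0(g)=-|g|^2$ gives $m=1$.

The third condition says that $l$ behaves as a log-likelihood. Write $l(\eta,\cdot)$ for the true log-likelihood, a measurable function with values in $(-\infty,\infty]$. We do not assume that $\eta\in\mathbb G$.

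**Condition 2.3.** $E\exp\{l(g,\mathbf W)-l(\eta,\mathbf W)\}\le1$ for every $g\in\mathbb G$.

The loss is

$$D(g)=1-E\exp\{\tfrac12(l(g,\mathbf W)-l(\eta,\mathbf W))\}\in[0,1].$$

If the functions $\exp l(g,\cdot)$ are probability densities, Condition 2.3 holds whatever the distribution of $\mathbf W$. (Set $l(\eta,\cdot)=\infty$ on a null set carrying its singular part.) In that case $D(g)$ is the squared Hellinger distance from the truth. For conditional densities the condition again holds automatically, and $D(g)$ is the squared Hellinger distance averaged over the unknown design.

**Theorem 2.1.** *Suppose Conditions* 2.1 *and* 2.2 *hold. There is an estimate $\tilde\eta\in\mathbb G$, constructed from $\Lambda_0$ and the functions $l(\cdot,\mathbf W_i)$, such that under Condition* 2.3

$$P\left(D(\tilde\eta)>C\Big\{\inf_{g\in\mathbb G}D(g)+\frac{m(N+1)+\xi}{n}\Big\}\right)\le e^{-\xi}\qquad\text{for all }\xi>0,$$

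*where $C$ is an absolute constant. Consequently,*

$$ED(\tilde\eta)\lesssim\inf_{g\in\mathbb G}D(g)+\frac{m(N+1)}n.$$

The proof is in Appendices A and B. The estimate does not depend on $m$, $N$ or $\xi$. Since $C$ is absolute, the model may vary with $n$ in any way.

Set $\Lambda(g)=E\,l(g,\mathbf W)$. When the expectations are finite, $D(g)\le\frac12\{\Lambda(\eta)-\Lambda(g)\}$. Thus the infimum in Theorem 2.1 plays the role of the approximation error $\rho_n^2$ in Theorem 2.1 of Huang (2001). Nothing here corresponds to the restrictions on the ratio $A_n$ of norms in that theorem. On the other hand, our loss measures distance to the truth. Under a fixed misspecification we make no claim of convergence to the best approximation.

**Remark 2.1.** Real weights are essential in Condition 2.2. Take any finite family of positive distributions on a finite set. If the vector of values of $\Lambda_0$ avoids a certain countable collection of hyperplanes, then (2.1) has a unique maximizer for all rational weights. Such a family has dimension zero and can be arbitrarily hard to estimate.

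### 2.2. Sharpness

**Theorem 2.2.** *Let $m,N,n\ge1$. There is a model satisfying Conditions* 2.1 *and* 2.2*, and a finite set of distributions satisfying Condition* 2.3 *with $\inf_gD(g)=0$, over which every $\mathbb G$-valued estimate has maximum risk at least $c\min(1,mN/n)$. Here $c>0$ is an absolute constant.*

The proof is in Appendix C. For $m\le2$ the model is a normal location family. For $m\ge3$, some of the functions $\exp l(g,\cdot)$ in our example have integral less than one, as Condition 2.3 permits. We do not know whether the product $mN$ is necessary when $m$ and $N$ are both large and all these functions are probability densities.

### 2.3. Models with unique best approximations

Call the model *concavelike* if, for all $g_1,g_2\in\mathbb G$ and $\alpha\in(0,1)$, there is a $g\in\mathbb G$ such that

$$l(g,\mathbf w)\ge\alpha\, l(g_1,\mathbf w)+(1-\alpha)\,l(g_2,\mathbf w),\qquad\mathbf w\in\mathcal W.\tag{2.2}$$

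This notion is due to Fan (1953). Concavity is the further requirement that one may take $g=\alpha g_1+(1-\alpha)g_2$.

**Theorem 2.3.** *Suppose Conditions* 2.1 *and* 2.2(i) *hold. Suppose also that the functions $\exp l(g,\cdot)$ are densities of distinct probability distributions, and that $\Lambda_0$ is the expected log-likelihood under a distribution with positive density. Then Condition* 2.2(ii) *holds with $m=1$ if and only if the model is concavelike.*

The proof is in Appendix A. The result is a likelihood analogue of the theorem of Bunt and Motzkin that closed Euclidean sets with unique nearest points are convex (Motzkin (1935)). See Bauschke, Wang, Ye and Yuan (2009) for Bregman distances, and Martínez-Legaz (2009) for a related criterion in terms of stationary points.

For contingency tables no auxiliary function need be mentioned.

**Corollary 2.1.** *Let $\mathbb G$ be a relatively closed subset, of dimension $N\ge1$, of the open simplex of positive probability vectors on $K$ cells. The maximum likelihood estimate in $\mathbb G$ is unique for every positive real vector of frequencies if and only if, for all $p,q\in\mathbb G$, some $r\in\mathbb G$ satisfies $r_j\ge\sqrt{p_jq_j}$ for every $j$. In that case $ED(\tilde\eta)\lesssim\inf_gD(g)+N/n$, whatever the value of $K$.*

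To obtain the corollary, take $\Lambda_0(p)=K^{-1}\sum_j\log p_j$ in Theorems 2.1 and 2.3. Only $\alpha=1/2$ is used in the proof of sufficiency in Theorem 2.3. The corollary covers linear models, log-linear models and all models with a rational maximum likelihood estimate.

## 3. Geodesically Concave Models

In this section $\mathbb G$ is a complete, simply connected Riemannian manifold of nonpositive curvature and dimension $N\ge1$.

**Theorem 3.1.** *Suppose Conditions* 2.1 *and* 2.3 *hold and that each $l(\cdot,\mathbf w)$ is concave along geodesics. Then the conclusions of Theorem* 2.1 *hold with $m=1$.*

**Proof.** Fix $o\in\mathbb G$ and set $\Lambda_0(g)=-\operatorname{dist}(o,g)^2$. This function is strictly concave along geodesics, so (2.1) has at most one maximizer. Each $l(\cdot,\mathbf w)$ is bounded on the closed unit ball about $o$. By concavity it is therefore bounded above by a multiple of $1+\operatorname{dist}(o,\cdot)$. Hence the upper level sets of (2.1) are closed and bounded, and so compact. ∎

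No lower bound on the curvature enters.

**Separable scatter.** Let $\mathbf W$ be a nonzero $q_1\times\cdots\times q_L$ array, written as a vector. Consider the elliptical model

$$l(\Omega,\mathbf w)=\tfrac12\log\det\Omega-\rho(\mathbf w^T\Omega\mathbf w),\qquad\Omega=\Omega_1\otimes\cdots\otimes\Omega_L.$$

The $\Omega_j$ are positive definite, $\exp\{-\rho(|\mathbf w|^2)\}$ is a density, and $s\mapsto\rho(e^s)$ is finite, convex and nondecreasing. The normal and all $t$ distributions are included.

Along a geodesic in the product of the positive definite cones, $\Omega$ has the form $Ae^{sH}A^T$ with $H$ diagonal. Thus $\log\det\Omega$ is affine and $\log(\mathbf w^T\Omega\mathbf w)$ is convex in $s$, so the model is geodesically concave (compare Wiesel (2012)). Theorem 3.1 gives

$$ED(\tilde\eta)\lesssim\inf_\Omega D(\Omega)+\frac{q_1^2+\cdots+q_L^2}{n},$$

uniformly in $\rho$, $L$, the dimensions and the true distribution. For the normal case, Franks, Oliveira, Ramachandran and Walter (2021) analyze maximum likelihood and its computation.

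**Cauchy location and scale.** Write $\{(w-\mu)^2+\sigma^2\}/\sigma=v^T\Omega v$ with $v=(w,1)^T$. The Cauchy log-likelihood is then $-\log(\pi\,v^T\Omega v)$, where $\Omega$ ranges over the positive definite $2\times2$ matrices of determinant one. It is geodesically concave by the same calculation.

**Proposition 3.1.** *There is no map $\psi$ from a convex subset of a real vector space onto the Cauchy family such that $l(\psi(\cdot),w)$ is concave for every $w$.*

**Proof.** Let $A$, $B$ and $\Omega$ be positive definite with determinant one. Inequality (2.2) with $\alpha=1/2$ says that

$$(v^T\Omega v)^2\le(v^TAv)(v^TBv),$$

and this extends to all $v\in\mathbb R^2$ by homogeneity and continuity. After a congruence, $A=I$ and $B=\operatorname{diag}(c^2,c^{-2})$. Then $\Omega_{11}\le c$ and $\Omega_{22}\le c^{-1}$, which forces $\Omega=\operatorname{diag}(c,c^{-1})$. Hence, in general, $\Omega$ must equal

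$$A\diamond B=(A+B)/\sqrt{\det(A+B)}.$$

A map $\psi$ as described would therefore carry midpoints to $\diamond$-products. It would follow that $I\diamond(A\diamond B)=(I\diamond A)\diamond(I\diamond B)$, that is,

$$(A\diamond B)^{1/2}=A^{1/2}\diamond B^{1/2}.$$

Let $A=\operatorname{diag}(c^2,c^{-2})$, let $B$ be its rotation by $45^\circ$, and let $c\to\infty$. Both $A\diamond B$ and $A^{1/2}\diamond B^{1/2}$ tend to the same positive definite matrix $S\ne I$, a multiple of the sum of the projections onto the two leading eigenvectors. This gives $S^{1/2}=S$, a contradiction. ∎

## 4. Conditional Density Estimation

Since Condition 2.2 concerns maximizers of likelihoods, one might expect the maximum likelihood estimate $\hat\eta$ to satisfy Theorem 2.1. It does not, even in a correctly specified concave model with two parameters.

Let $\mathbf W=(X,Y)$ take values in $[0,1]^2$, and let $\mathbb G$ be a finite-dimensional linear space of bounded functions on that square. As in Section 4 of Huang (2001), set

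$$l(g,x,y)=g(y|x)-\log\int_0^1\exp g(y'|x)\,dy'.$$

This model is concave, so Conditions 2.1–2.3 hold with $m=1$.

**Theorem 4.1.** *Let $(X,Y)$ be uniformly distributed, so that the model is correct at $g=0$. For every $n\ge1$ and $\epsilon>0$ there is a two-dimensional space $\mathbb G$ for which, with probability at least $1-\epsilon$, the estimate $\hat\eta$ exists, is unique and satisfies $D(\hat\eta)\ge1-\epsilon$.*

In the same model $ED(\tilde\eta)\lesssim1/n$. The proof is in Appendix D. The direction of $\hat\eta$ encodes the sample, and the model fits badly in that direction at every unobserved covariate value. A similar device underlies the examples of Feldman (2016) in high-dimensional convex optimization.

**Remark 4.1.** The log-likelihoods of this model form a class of VC-subgraph dimension at least $n$. The model also contains at least $2^n$ conditional distributions that are pairwise nearly singular. Both facts are verified in Appendix D. Thus Theorem 2.1 cannot be obtained by bounding either of the usual complexity measures in terms of $N$.

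## 5. Conclusion

One sufficient reason for the rate $N/n$ can be stated without a parametrization: the model has dimension $N$, and best approximations in it are unique. Uniqueness under misspecification is what lets $N$ of the likelihood constraints represent all the others. Since uniqueness persists when observations are grouped into blocks, a number of blocks proportional to $N$ suffices, and no logarithm appears. Concavity, geodesic concavity and rationality of the maximum likelihood estimate are three ways to verify the hypothesis.

The estimate uses an exhaustive search, and the constant in our proof is very large. Efficient computation is not addressed. It would also be of interest to know whether a bound on the number of all critical points, in place of the number of global maximizers, enters the rate only through its logarithm.

## Appendix A. Reduction to a few constraints

Conditions 2.1 and 2.2 are assumed in this appendix and the next. The space $\mathbb G$ is $\sigma$-compact, hence separable. We use the following standard results.

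**Dimension** (Engelking (1978), Chapter 1). For separable metric spaces, dimension is monotone under inclusion and subadditive under products. A countable union of closed sets of dimension at most $r$ has dimension at most $r$. If a space has dimension at most $r$, then every finite open cover $\{U_i\}$ admits a closed cover $\{C_i\}$, with $C_i\subset U_i$, such that no point lies in more than $r+1$ of the $C_i$.

**Fixed points** (Fan (1952), Glicksberg (1952)). A correspondence from a nonempty compact convex subset of a locally convex Hausdorff space to itself has a fixed point if it has a closed graph and nonempty convex values. In particular, a continuous function on a product of two such sets that is affine in each argument has a saddle point.

Let $L_i$, $i\in A$, be finitely many functions, each a finite sum of functions $l(\cdot,\mathbf w)$. For a probability measure $\pi$ on $\mathbb G$, write $L_i(\pi)=\int L_i\,d\pi$, and define $\Lambda_0(\pi)$ similarly. Given thresholds $t=(t_i)$, *Problem $(A,t)$* is

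$$\text{maximize }\Lambda_0(\pi)\quad\text{subject to}\quad L_i(\pi)\ge t_i,\ i\in A,$$

over finitely supported $\pi$. Call the problem *admissible* if some $\pi$ satisfies all the constraints strictly. Denote its value by $v(A,t)$ and its set of solutions by $S(A,t)$.

For $\omega\in[0,\infty)^A$, set $F_\omega=\Lambda_0+\sum_i\omega_iL_i$ and $G(\omega)=\max F_\omega$. The maximizers of all $F_\omega$ with $\omega\in[0,R]^A$ lie in one compact set $K_R$. To see this, fix $g_\circ\in\mathbb G$ and note that $F_\omega$ is a convex combination of the functions $F_u$, where $u$ ranges over the vertices of the box. A maximizer $g$ therefore satisfies $\max_uF_u(g)\ge\min_uF_u(g_\circ)$, which confines it to a finite union of compact sets.

For compact $K\subset\mathbb G$, let $\mathcal P(K)$ be the compact metrizable space of probability measures on $K$. Let $\mathcal P_m(K)$ be the compact subset of measures supported by at most $m$ points.

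**Lemma A.1.** *Suppose that a finitely supported $\pi^\circ$ satisfies $L_i(\pi^\circ)\ge t_i+\epsilon$ for $i\in A$, where $\epsilon>0$. Let $R>\{G(0)-\Lambda_0(\pi^\circ)\}/\epsilon$. Then $S(A,t)$ is nonempty and*

$$v(A,t)=\min_{\omega\in[0,R]^A}\{G(\omega)-\omega\cdot t\}.\tag{A.1}$$

*For some $\omega$ attaining this minimum, every solution is supported by the maximizers of $F_\omega$. In particular, $S(A,t)\subset\mathcal P_m(K_R)$.*

**Proof.** Let $(\omega,\pi)$ be a saddle point of

$$\Lambda_0(\pi)+\sum_i\omega_i\{L_i(\pi)-t_i\}$$

on $[0,R]^A\times\mathcal P(K_R)$, minimizing in $\omega$ and maximizing in $\pi$. Then $\omega$ attains the minimum in (A.1), and $\pi$ is supported by the maximizers of $F_\omega$. Since

$$G(0)\ge G(\omega)-\omega\cdot t\ge\Lambda_0(\pi^\circ)+\epsilon\sum_i\omega_i,$$

every $\omega_i$ is less than $R$. Minimality in $\omega$ now gives $L_i(\pi)\ge t_i$, with equality when $\omega_i>0$. Thus $\pi$ is feasible and $\Lambda_0(\pi)=G(\omega)-\omega\cdot t$.

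Any feasible $\pi'$ satisfies

$$\Lambda_0(\pi')\le F_\omega(\pi')-\omega\cdot t\le G(\omega)-\omega\cdot t.$$

Equality requires that $\pi'$ be supported by the maximizers of $F_\omega$. ∎

For an admissible problem, $S(A,t)$ is therefore a compact convex subset of a simplex with at most $m$ vertices. Let $\Phi(A,t)$ be its unique element with the smallest value of $\|\pi\|^2=\sum_g\pi(\{g\})^2$. It depends only on $\Lambda_0$ and $(L_i,t_i)_{i\in A}$.

**Lemma A.2.** *For compact $K\subset\mathbb G$, the dimension of $\mathcal P_m(K)$ is at most $m(N+1)-1$.*

**Proof.** Fix a countable base of $K$. Let $K_1,\dots,K_j$, $j\le m$, be pairwise disjoint closures of basic sets, and let $r$ be a positive integer. Consider the measures $\sum_{i\le j}a_i\delta_{g_i}$ with $g_i\in K_i$, $a_i\ge1/r$ and $\sum_ia_i=1$. This parametrization is continuous and injective on a compact set. Its image is thus compact, of dimension at most $jN+j-1$. Countably many such images cover $\mathcal P_m(K)$. ∎

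**Theorem A.1.** *If Problem $(A,t)$ is admissible, there is a set $B\subset A$ with $\#(B)\le m(N+2)-2$ and $\Phi(B,t)=\Phi(A,t)$. In particular, $N$ constraints suffice when $m=1$.*

**Proof.** Set $v=v(A,t)$, and let $B_0\subset A$ be minimal subject to $v(B_0,t)=v$. Label its elements $1,\dots,s$. We first show that $s\le m(N+1)-1$. Suppose not.

Let $\pi_0$ solve Problem $(B_0,t)$. For $1\le j\le s$, let $\pi_j$ solve Problem $(B_0\setminus\{j\},t)$. By minimality, there is a $\gamma>0$ such that $\Lambda_0(\pi_j)\ge v+\gamma$ for $j\ge1$. Let $\omega$ attain (A.1) for Problem $(B_0,t)$, and choose $\epsilon>0$ with $\epsilon\sum_i\omega_i<\gamma$.

Let $\Sigma$ be the simplex of probability vectors $\lambda=(\lambda_0,\dots,\lambda_s)$. Set

$$\pi_\lambda=\sum_{j=0}^s\lambda_j\pi_j,\qquad t_i(\lambda)=L_i(\pi_\lambda)-\epsilon,\qquad S_\lambda=S(B_0,t(\lambda)).$$

Since $\Lambda_0(\pi_\lambda)\ge v$, Lemma A.1 applies to all these problems with a common $R$. Write $K=K_R$. Each $S_\lambda$ is a nonempty convex subset of $\mathcal P_m(K)$. By (A.1), the value $v(B_0,t(\lambda))$ is continuous in $\lambda$, so $\lambda\mapsto S_\lambda$ has a closed graph.

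Define open subsets of $\mathcal P_m(K)$ by

$$U_0=\{\pi:\Lambda_0(\pi)<v+\gamma\},\qquad U_i=\{\pi:L_i(\pi)<t_i-\epsilon\},\quad1\le i\le s.$$

They cover $\mathcal P_m(K)$. Indeed, a measure outside $U_1,\dots,U_s$ satisfies

$$\Lambda_0(\pi)\le G(\omega)-\sum_i\omega_iL_i(\pi)\le v+\epsilon\sum_i\omega_i<v+\gamma.$$

Moreover,

$$S_\lambda\cap U_i=\emptyset\qquad\text{whenever }\lambda_i=0.\tag{A.2}$$

For $i\ge1$, this holds because $L_i(\pi_j)\ge t_i$ for all $j\ne i$, whence $t_i(\lambda)\ge t_i-\epsilon$. For $i=0$, it holds because $\pi_\lambda$ is feasible for Problem $(B_0,t(\lambda))$ and $\Lambda_0(\pi_\lambda)\ge v+\gamma$.

By Lemma A.2, the dimension of $\mathcal P_m(K)$ is at most $s-1$. Hence there are closed sets $C_i\subset U_i$, $0\le i\le s$, that cover $\mathcal P_m(K)$ and have empty intersection. Define a continuous map $f:\mathcal P(K)\to\Sigma$ by

$$f_i(\pi)=\frac{\operatorname{dist}(\pi,C_i)}{\sum_j\operatorname{dist}(\pi,C_j)},$$

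where the distance to an empty set is taken to be one.

The correspondence $(\lambda,\pi)\mapsto\{f(\pi)\}\times S_\lambda$ on $\Sigma\times\mathcal P(K)$ has a fixed point $(\lambda,\pi)$. Since $\pi\in S_\lambda\subset\mathcal P_m(K)$, we have $\pi\in C_i\subset U_i$ for some $i$. But then $\lambda_i=f_i(\pi)=0$, contradicting (A.2). Thus $s\le m(N+1)-1$.

It remains to reproduce the choice among solutions. The set $S(B_0,t)$ lies in an affine space of dimension at most $m-1$. Within that space, the convex sets $\{\pi:L_i(\pi)\ge t_i\}$, $i\in A$, have a common point. They have no common point in the convex set

$$S'=\{\pi\in S(B_0,t):\|\pi\|<\|\Phi(A,t)\|\}.$$

By Helly's theorem, at most $m-1$ of them already have no common point in $S'$. Add their indices to $B_0$ to form $B$. Then $\Phi(A,t)\in S(B,t)\subset S(B_0,t)\setminus S'$, so $\Phi(B,t)=\Phi(A,t)$. ∎

**Proof of Theorem 2.3.** Suppose Condition 2.2(ii) holds with $m=1$, and set $\pi=\alpha\delta_{g_1}+(1-\alpha)\delta_{g_2}$. The solutions in Lemma A.1 are then point masses. Hence the compact sets

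$$\{g:\Lambda_0(g)\ge\Lambda_0(\pi),\ l(g,\mathbf w)\ge l(\pi,\mathbf w)-\epsilon\},\qquad\mathbf w\in\mathcal W,\ \epsilon>0,$$

have the finite intersection property. A point in their intersection satisfies (2.2).

For the converse, Condition 2.2(ii) is not assumed. Suppose that distinct $g_1$ and $g_2$ maximize a function $F$ of the form (2.1), and let $g$ satisfy (2.2) with $\alpha=1/2$. The geometric mean of two distinct densities has integral less than one, so (2.2) is strict on a set of positive measure. Therefore $\Lambda_0(g)>\{\Lambda_0(g_1)+\Lambda_0(g_2)\}/2$, and $F(g)>F(g_1)$. This is a contradiction. ∎

## Appendix B. Proof of Theorem 2.1: rates of convergence

We may assume $n\ge2$. The first $n_1=\lfloor n/2\rfloor$ observations are used to form lists of candidates, and the remaining $n_2$ to select one. Each choice below is made from a fixed countable set, from a finite list, or as the unique solution of a measurable optimization problem. It is therefore universally measurable.

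**Lemma B.1.** *Let $X$ take values in $[-\infty,\infty)$, with $Ee^{2X}\le1$. Set $\delta=1-Ee^X$. Then $-3\delta\le E[X]\le-\delta$ and $E([X]^2)\le6\delta$.*

**Proof.** We have $E(e^X-1)^2\le2\delta$. Now integrate the elementary inequalities

$$0\le e^x-1-[x]\le(e^x-1)^2,\qquad [x]^2\le3(e^x-1)^2,$$

which are checked separately for $x\le-1$, $|x|\le1$ and $x\ge1$. ∎

### The lists

Fix an enumerated countable dense set $\mathbb G_0\subset\mathbb G$. By Fatou's lemma, $\inf_{\mathbb G_0}D=\inf_{\mathbb G}D$.

For $1\le k\le n_1$, form $k$ disjoint blocks of $b=\lfloor n_1/k\rfloor$ observations. Let $L_i(g)$ be the log-likelihood of block $i$. Say that $g'$ *beats* $g$ if

$$L_i(g')>L_i(g)+40\quad\text{for at least }k/4\text{ indices }i.$$

Let $\check g$ be the first element of $\mathbb G_0$ that no element of $\mathbb G_0$ beats. If there is none, take the first element of $\mathbb G_0$.

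Consider all admissible problems $(A,t)$ in which $A\subset\{1,\dots,k\}$ and the $t_i$, $i\in A$, are integers with $|t_i-L_i(\check g)|\le41$. Let $\mathcal L_k$ consist of the support points of all the corresponding measures $\Phi(A,t)$. The empty set $A$ is allowed, so

$$1\le\#(\mathcal L_k)\le m\,84^k.$$

**Lemma B.2.** *Let $g_0\in\mathbb G_0$. Suppose that $k\ge8m(N+2)$ and $k\ge2^{28}n_1D(g_0)$. With probability at least $1-2^{1-k}$, the list $\mathcal L_k$ contains a point $g_1$ with $D(g_1)\le40k/n_1$.*

**Proof.** Apply Lemma B.1 to $X=\{L_i(g_0)-L_i(\eta)\}/2$, for which $\delta\le bD(g_0)$. This gives

$$P\{L_i(g_0)-L_i(\eta)<-2\}\le6bD(g_0)\le2^{-25}.$$

Let $\pi$ be a fixed finitely supported probability measure with $D\ge\gamma$ on its support. By Hölder's inequality and independence,

$$E\exp\{\tfrac12(L_i(\pi)-L_i(\eta))\}\le e^{-b\gamma}.$$

Markov's inequality now yields

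$$P\{L_i(\pi)\ge L_i(g_0)+a\}\le2^{-25}+e^{1-a/2-b\gamma}\le2^{-24}\tag{B.1}$$

for each of the choices $(a,\gamma)=(40,0)$ and $(a,\gamma)=(-1,20/b)$.

Fix one of these choices. Let $t_i\ge L_i(g_0)+a$ be thresholds such that $t_i$ depends only on block $i$. Let $\mathcal E$ be the event that, for some $A$ with $\#(A)\ge k/4$, Problem $(A,t)$ is admissible and $D\ge\gamma$ on the support of $\Phi(A,t)$. We claim that

$$P(\mathcal E)\le2^{-k}.\tag{B.2}$$

On $\mathcal E$, Theorem A.1 provides $B\subset A$ with $\#(B)\le k/8$ and $\Phi(B,t)=\Phi(A,t)$. This measure satisfies the constraints in $A\setminus B$, of which there are at least $k/8$.

Fix such a pair $B\subset A$ and condition on the blocks in $B$. These blocks determine whether Problem $(B,t)$ is admissible and, if it is, the measure $\Phi(B,t)$. If $D\ge\gamma$ on its support, then by (B.1) the constraints in $A\setminus B$ all hold with conditional probability at most $(2^{-24})^{k/8}=8^{-k}$. There are at most $3^k$ pairs, so (B.2) follows.

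We use (B.2) twice. First take $(a,\gamma)=(40,0)$ and $t_i=L_i(g_0)+40$. If some $g'$ beats $g_0$, then $\delta_{g'}$ makes Problem $(A,t)$ admissible for a set $A$ of at least $k/4$ indices, and $\mathcal E$ occurs. Thus, except with probability $2^{-k}$, the point $g_0$ is unbeaten. In that case $\check g$ is also unbeaten, so

$$A^*=\{i:|L_i(\check g)-L_i(g_0)|\le40\}$$

has more than $k/2$ elements.

Next take $(a,\gamma)=(-1,20/b)$ and $t_i=\lceil L_i(g_0)\rceil-1$. The measure $\delta_{g_0}$ makes Problem $(A^*,t)$ admissible. Also $|t_i-L_i(\check g)|\le41$ for $i\in A^*$, so the support of $\Phi(A^*,t)$ is contained in $\mathcal L_k$. Outside a second event of probability at most $2^{-k}$, this support contains a point with $D<20/b\le40k/n_1$. ∎

### Selection

Set $\mathcal L=\bigcup_k\mathcal L_k$ and

$$\Delta(g)=\min\{k+\log\#(\mathcal L_k):g\in\mathcal L_k\},\qquad g\in\mathcal L.$$

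Then $\sum_{g\in\mathcal L}e^{-\Delta(g)}\le1$. Define the antisymmetric statistic

$$T(g,g')=\sum_{i>n_1}\big[\tfrac12\{l(g',\mathbf W_i)-l(g,\mathbf W_i)\}\big],$$

in which each term is truncated to $[-1,1]$. The estimate $\tilde\eta$ is a minimizer over $\mathcal L$ of

$$\Gamma(g)=\max_{g'\in\mathcal L}\{T(g,g')-48\Delta(g')+48\Delta(g)\}.$$

This is a penalized $\rho$-estimate on a finite set. We include its short analysis for completeness.

**Lemma B.3.** *Condition on the first $n_1$ observations, and fix $g_1\in\mathcal L$ and $\xi>0$. With probability at least $1-e^{-\xi}$,*

$$n_2D(\tilde\eta)\le8Q,\qquad\text{where }Q=88n_2D(g_1)+48\{\Delta(g_1)+\xi\}.$$

**Proof.** Fix $g\in\mathcal L$. Set

$$x=\tfrac12\{l(g,\mathbf W)-l(\eta,\mathbf W)\},\qquad y=\tfrac12\{l(g_1,\mathbf W)-l(\eta,\mathbf W)\},$$

and let $z$ be the corresponding term of $T(g_1,g)$. Then

$$|z|\le|[x]|+|[y]|,\qquad|z-[x]+[y]|\le2|[y]|\,(|[x]|+|[y]|).$$

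The second inequality is immediate if $|y|\ge1$. If $|y|<1$, then $z=[x-y]$, and its left side is at most $|y|$ and vanishes when $|x|+|y|\le1$.

Lemma B.1 and the Cauchy–Schwarz inequality give $Ez^2\le12\{D(g)+D(g_1)\}$ and

$$Ez\le-D(g)+15D(g_1)+12\sqrt{D(g)D(g_1)}\le-\tfrac12D(g)+87D(g_1).$$

Using $e^u\le1+u+u^2$ for $|u|\le1$, we obtain

$$Ee^{z/48}\le\exp\{(88D(g_1)-D(g)/4)/48\}.$$

By Markov's inequality and a union bound, with probability at least $1-e^{-\xi}$,

$$T(g_1,g)\le n_2\{88D(g_1)-D(g)/4\}+48\{\Delta(g)+\xi\}\qquad\text{for all }g\in\mathcal L.$$

On this event $\Gamma(g_1)\le Q$. Taking $g'=g_1$ in the definition of $\Gamma(\tilde\eta)$ gives $\Gamma(\tilde\eta)\ge n_2D(\tilde\eta)/4-Q$. The result follows since $\Gamma(\tilde\eta)\le\Gamma(g_1)$. ∎

To finish, choose $g_0\in\mathbb G_0$ with $D(g_0)\le\inf_{\mathbb G}D+1/n$, and set

$$k=\big\lceil8m(N+2)+2^{28}n_1D(g_0)+2\xi\big\rceil.$$

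If $k>n_1$, the asserted bound holds for a suitable $C$ because $D\le1$. Otherwise Lemma B.2 gives, except with probability $2^{1-k}\le e^{-\xi}/2$, a point $g_1\in\mathcal L$ with $D(g_1)\le40k/n_1$ and $\Delta(g_1)\le7k$. Lemma B.3, with $\xi+1$ in place of $\xi$, then gives $D(\tilde\eta)\lesssim k/n$ except with a further probability $e^{-\xi-1}$. This proves the probability bound. Integration over $\xi$ gives the bound on the risk. ∎

## Appendix C. Proof of Theorem 2.2: sharpness

Suppose first that $m\ge3$. Set $q=m-1$ and $k=\lfloor qN/2\rfloor$, so that $k\ge mN/6$. Let $\epsilon^2=1/\max(n,k)$.

Let $\mathbb G$ consist of the pairs $(a,x)$ such that $a\in\{0,1/q,\dots,1\}$ and $x\in[0,1]^k$ has at most $N$ coordinates in $(0,1)$. This is a compact polyhedron of dimension at most $N$. Set $\mu(x)=\epsilon(2x-\mathbf 1)$. Relative to the standard normal distribution on $\mathbb R^k$, define

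$$l((a,x),\mathbf w)=\mu(x)\cdot\mathbf w-\frac{k\epsilon^2}2,\qquad
\Lambda_0(a,x)=a\sum_ix_i-\frac{ka^2}2+\frac1{2q}\sum_ix_i(1-x_i).$$

The function $\exp l$ is at most the density of the normal distribution with mean $\mu(x)$ and identity covariance, with equality for $x\in\{0,1\}^k$. We take these $2^k$ distributions as the possible truths. Conditions 2.1, 2.2(i) and 2.3 clearly hold.

We check Condition 2.2(ii). Up to a constant, (2.1) is $F(a,x)=\Lambda_0(a,x)+y\cdot x$ for some $y\in\mathbb R^k$. Maximize $F$ over the larger set $q^{-1}\mathbb Z\times[0,1]^k$. At a maximizer $(a,x)$, the value $a$ is a grid point nearest to $k^{-1}\sum_ix_i$, so $0\le a\le1$. Given $a$, strict concavity determines $x$. Hence there are at most $q+1=m$ maximizers.

Let $(a,x)$ be one of them, with $r$ coordinates of $x$ in $(0,1)$. At each such coordinate, $y_i+a=-(1-2x_i)/(2q)$. Rounding all coordinates up or all down gives

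$$\begin{aligned}0&\ge F(a+q^{-1},\lceil x\rceil)+F(a-q^{-1},\lfloor x\rfloor)-2F(a,x)\\
&=\sum_{i:\,0<x_i<1}\Big\{\frac1q-\frac{(1-2x_i)^2+2x_i(1-x_i)}{2q}\Big\}-\frac k{q^2}\ \ge\ \frac r{2q}-\frac k{q^2}.\end{aligned}$$

Thus $r\le2k/q\le N$. All the maximizers belong to $\mathbb G$, and Condition 2.2(ii) follows.

If the truth is indexed by $x$, any estimate $(\hat a,\hat x)$ has loss

$$D\ge1-\exp\{-|\mu(\hat x)-\mu(x)|^2/8\}\ge|\mu(\hat x)-\mu(x)|^2/16,$$

because the squared distance is at most $4k\epsilon^2\le4$. Give $x$ the uniform prior on $\{0,1\}^k$. The problem separates into $k$ problems of estimating a normal mean equal to $\pm\epsilon$ from $n$ observations. Since $n\epsilon^2\le1$, each has Bayes squared error at least a constant multiple of $\epsilon^2$. The maximum risk is therefore at least a constant multiple of $k\epsilon^2=\min(1,k/n)$.

For $m\le2$, take $k=N$ and the normal location family with means in $[-\epsilon,\epsilon]^N$. With a strictly concave $\Lambda_0$, maximizers are unique. The same risk calculation applies. ∎

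## Appendix D. Proof of Theorem 4.1: conditional density estimation

Choose $J\ge2n$ with $n^2/J\le\epsilon/2$, and divide the $x$-axis into $J$ equal cells. Let $v_1,\dots,v_J\in\mathbb R^2$ have algebraically independent coordinates. Let $\mathcal C$ be the set of vectors $c\in\{-1,0,1\}^J$ with exactly $n$ nonzero entries. Set $s_c=\sum_jc_jv_j$ and $e_c=s_c/|s_c|$.

Unless $c'=\pm c$, the determinant of $(s_c,s_{c'})$ is a nonzero integer polynomial in the coordinates of the $v_j$, and so does not vanish. The $e_c$ are thus distinct, and they form a symmetric set that spans the plane. Choose positive $\gamma$, $\kappa$ and $\delta$ such that

$$(1+2\gamma)\,e_c\cdot e_{c'}<1\quad(c\ne c'),\qquad\max_c\theta\cdot e_c\ge\kappa|\theta|\quad(\theta\in\mathbb R^2),$$

$$n\delta(1+2\gamma)^2\max_j|v_j|^2<\gamma\min_c|s_c|.$$

These quantities remain fixed while $M\to\infty$ below.

Set $r_{jc}=1+3\gamma$ if $c_j\ne0$, and $r_{jc}=1$ otherwise. For $x$ in cell $j$, define $Z(x,y)\in\mathbb R^2$ as follows. For each $c\in\mathcal C$, reserve a $y$-interval of length $e^{-Mr_{jc}}$, on which $Z=Me_c$. Call the rest of $[0,1]$ the *bulk*, and set $Z=\pm\delta v_j$ on its two halves.

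Let $\mathbb G=\{\theta\cdot Z:\theta\in\mathbb R^2\}$. Subtracting from $Z$ its integral over $y$, as in Huang (2001), would not change the model. The logarithm of the normalizing constant in cell $j$ is

$$a_j(\theta)=\log\Big\{(1-o(1))\cosh(\delta\,\theta\cdot v_j)+\sum_ce^{M(\theta\cdot e_c-r_{jc})}\Big\},\tag{D.1}$$

where the $o(1)$ term does not depend on $\theta$.

With probability at least $1-\epsilon/2-o(1)$, the observations lie in distinct cells and all fall in the bulk. They then determine a vector $c\in\mathcal C$, and the log-likelihood of the sample is

$$L(\theta)=\delta\,\theta\cdot s_c-\sum_{j:\,c_j\ne0}a_j(\theta).$$

It is strictly concave, since the values of $Z$ in a cell are not collinear. For large $M$ it tends to $-\infty$ as $|\theta|\to\infty$, since $a_j(\theta)\ge M(\kappa|\theta|-1-3\gamma)$. Hence it has a unique maximizer $\hat\theta$.

On the half-plane $\theta\cdot e_c\le1+\gamma$, (D.1) gives

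$$L(\theta)\le\delta(1+\gamma)|s_c|+o(1).$$

At $\theta_c=(1+2\gamma)e_c$, the sum of exponentials in (D.1) tends to zero in every occupied cell. Since $\log\cosh u\le u^2/2$, the choice of $\delta$ gives

$$L(\theta_c)\ge\delta(1+\tfrac32\gamma)|s_c|-o(1).$$

Consequently $\hat\theta\cdot e_c>1+\gamma$ for large $M$.

In an unoccupied cell, the sum of exponentials in (D.1) at $\hat\theta$ is therefore at least

$$\exp\big(M\max\{\gamma,\ \kappa|\hat\theta|-1-3\gamma\}\big).$$

The ratio of $\cosh(\delta\,\hat\theta\cdot v_j)$ to this quantity tends to zero, uniformly in $|\hat\theta|$. So the fitted conditional probability of the bulk tends to zero, while its true probability tends to one. The Hellinger affinity in that cell tends to zero, and $D(\hat\eta)\ge1-n/J-o(1)$. Since $\mathcal C$ is finite, one large $M$ serves for all $c$. ∎

It remains to verify Remark 4.1. At $\theta_c$, the log-likelihood of a bulk point stays bounded as $M\to\infty$ in the cells with $c_j\ne0$, and it tends to $-\infty$ in the others. Since $J\ge2n$, the supports of the vectors $c$ cut out every subset of the first $n$ cells. One bulk point from each of these cells thus gives a shattered set. Finally, in each cell with $c_j=0$, the conditional distribution at $\theta_c$ concentrates on the interval reserved for $c$. Hence distinct $c$ and $c'$ give average Hellinger affinity at most $2n/J+o(1)$, and $\#(\mathcal C)\ge2^n$.
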